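# A log\* Threshold for the Convex Relaxation of Fokker–Planck

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal relaxation of Chen, Khoo and Lim replaces the stationary Fokker–Planck equation by a convex program in the low-order marginals. We ask whether it succeeds for pairwise potentials whose Hessian is everywhere within $\varepsilon$ of the identity. The answer depends on the maximum degree $\Delta$ of the interaction graph, through the iterated logarithm. If $\varepsilon\log^*\Delta$ is below an absolute constant, the hierarchy converges at a rate independent of the dimension $d$. If it is above another absolute constant, then even level $d^{\Omega(\varepsilon)}$ can have solutions with arbitrarily wrong 1-marginals. The threshold comes from a Grothendieck-type inequality for smooth pairwise functions, whose optimal constant has order $\log^*\Delta$.

## 1. Introduction

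Convex relaxation offers a deterministic way to compute marginals of a Gibbs measure. The version proposed in [CKL] keeps only the marginals on a few coordinates, and imposes the linear equations that these inherit from the Fokker–Planck equation (FPE). It is intended for weakly correlated systems. In this note we determine how weak the interaction must be, when its strength is measured by the operator norm of its Hessian.

### 1.1. Fokker–Planck equation

Let $G$ be a graph on $[d]$, and consider a pairwise potential on $\mathbb R^d$,
$$V(x)=\sum_i V_i(x_i)+\sum_{\{i,j\}\in G}V_{ij}(x_i,x_j).$$
Write $\sigma^2=1/\beta$ for the temperature. The equilibrium $\rho^\star\propto e^{-\beta V}$ of the Langevin dynamics $dx_t=-\nabla V(x_t)\,dt+\sqrt2\,\sigma\, dW_t$ satisfies the weak FPE
$$\int L^*t\,d\rho^\star=0,\qquad L^*t=-\sigma^2\sum_i\partial_i^2t+\nabla V\cdot\nabla t .$$

For a fixed system, moment hierarchies built on this identity are studied in [FGHC, KOSB, KHM]. Asymptotic convergence for the lattice Ising model is proved in [CS]. In high dimension, [CKL, Theorem 1] bounds the error of the first level under three assumptions: a spectral gap, closeness of $\rho^\star$ to a product, and a bound on the relaxation error of the effective force. The third assumption concerns the feasible set itself, so it is natural to look for a condition on $V$ that replaces it.

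Strong convexity is the obvious candidate, since it makes the Langevin dynamics contract in every dimension. However, the contraction is an inequality in all $d$ variables, and the relaxation may be unable to certify it. Jensen's inequality holds in moment relaxations for SOS-convex polynomials [Las], but there are convex forms that are not sums of squares [Ble]. Certificates for the moments of a given log-concave law, as in [Sto], address a different problem, because here the law is the unknown.

### 1.2. Our contributions

Suppose that $\|\nabla^2V-I\|\le\varepsilon$ everywhere and that $G$ has maximum degree at most $\Delta$. Diagonal dominance covers the range $\varepsilon\lesssim\Delta^{-1/2}$. We show that the true boundary is
$$\varepsilon\asymp 1/\log^*\Delta ,$$
where $\log^*\Delta$ is the number of times one must apply $\log_2$ to bring $\Delta$ down to at most $1$.

Below this boundary we prove error bounds with no assumption on the feasible set (Theorem 1). Above it we construct exact spurious solutions at a polynomially high level (Theorem 2). In particular, no bound on the condition number, however close to $1$, guarantees convergence uniformly in $d$. Also, the third assumption of [CKL] cannot be removed on $\mathbb R^d$ by passing to a higher fixed level.

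The main tool is Proposition 3. Its closest relative is the Grothendieck inequality for graphs [AMMN], whose worst-case constant at degree $\Delta$ has order $\log\Delta$. The mechanism here is different. A function such as $xy\,\chi(\log(x^2+y^2))$, with $\chi$ slowly varying, has small pure second derivatives, while its mixed derivative drifts from one scale to the next. This phenomenon is classical (cf. [dLM]). We show that the drift lets the relaxation gain an additive constant each time the degree is exponentiated, and no more.

Our example uses the pseudo-solutions of random linear systems from [Gri, Sch, Tul], and the idea of turning them into a pseudo-isomorphism [CFI, OWWZ]. Sum-of-squares relaxations for detecting sparse vectors in a subspace, which play a role in it, were studied in [BBH+]. To our knowledge, the inequality, the multiscale construction and the threshold are new.

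### 1.3. Organization

Section 2 defines the hierarchy. Section 3 states both theorems and proves the positive one. Section 4 constructs the example, and Section 5 concludes.

## 2. The marginal hierarchy for the FPE

Let $\mathcal F_K$ consist of the sums of Borel functions of at most $K$ coordinates, each of at most quadratic growth. Consider probability measures $\rho_{\mathcal I}$ on $\mathbb R^{\mathcal I}$, for $|\mathcal I|\le 2K$, that have finite second moments and are consistent under marginalization. Integrating term by term defines a linear functional $\tilde{\mathbb E}$ on $\mathcal F_{2K}$.

We call the family a *level-$K$ pseudo-distribution* if $\tilde{\mathbb E}f^2\ge0$ for all bounded $f\in\mathcal F_K$. By truncation, this extends to $f$ of linear growth. The family is *feasible at level $K$* if, in addition,
$$\tilde{\mathbb E}L^*t=0\qquad\text{for all }t\in C_c^\infty(\mathbb R^{\mathcal I}),\ |\mathcal I|\le K. \tag{1}$$
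This is the continuous form of the relaxation in [CKL, Section 2.2], including its semidefinite constraint. The marginals of $\rho^\star$ are feasible at every level. We measure the error by the mean 1-Wasserstein distance,
$$\operatorname{err}(\rho)=\frac1d\sum_i\mathcal W_1(\rho_i,\rho_i^\star).$$

## 3. Analysis

### 3.1. Preliminaries and assumptions

Throughout, $\log=\log_2$, and $c,C$ denote positive absolute constants. We take $0<\varepsilon\le1/2$ and $\Delta\ge2$.

**Assumption 1.** The potential $V$ is $C^2$ and pairwise on a graph of maximum degree at most $\Delta$, and $\|\nabla^2V(x)-I\|\le\varepsilon$ for all $x$.

We will use one consequence of positivity. The form $\tilde{\mathbb E}fg$ is a semi-inner product. Hence, for any matrix $M$ and functions $f_i,g_j$ of linear growth,
$$\Big|\tilde{\mathbb E}\sum_{i,j}M_{ij}f_i(x_i)g_j(x_j)\Big|\le\|M\|\Big(\sum_i\tilde{\mathbb E}f_i^2\Big)^{1/2}\Big(\sum_j\tilde{\mathbb E}g_j^2\Big)^{1/2}. \tag{2}$$

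### 3.2. Main theorems

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, under Assumption 1 with $\varepsilon\log^*\Delta\le c_0$, the following hold for all $d$ and $\beta$.*

*(a) Every point feasible at level 1 has $\operatorname{err}(\rho)\le C\sigma\,\varepsilon\log^*\Delta$.*

*(b) Every point feasible at level $K$ has $\operatorname{err}(\rho)\le C\sigma\,K^{-c/(\sqrt\Delta\log\Delta)}$.*

**Theorem 2.** *There is an absolute constant $C_0$ such that, if $\varepsilon\log^*\Delta\ge C_0$, the following holds for some $a=a(\varepsilon)>0$ and infinitely many $d$. For all $\beta,A>0$ there is a $C^\infty$ potential $V$ that satisfies Assumption 1, equals $|x|^2/2$ on $[-A,A]^d$, and admits a point feasible at a level $K\ge a\,d^{c\varepsilon}$ with $\operatorname{err}(\rho)\ge A$.*

### 3.3. A Grothendieck-type inequality

**Proposition 3.** *Let $U$ be $C^2$ and pairwise on a graph of maximum degree at most $\Delta$, with $\|\nabla^2U\|\le\varepsilon$. Let $y\in\mathbb R^d$, and let $f_i$ be Borel functions with $|f_i(x)|\le|x-y_i|$. Then every level-1 pseudo-distribution satisfies*
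$$\Big|\tilde{\mathbb E}\sum_if_i(x_i)\big(\partial_iU(x)-\partial_iU(y)\big)\Big|\le C\varepsilon\log^*\Delta\cdot\tilde{\mathbb E}|x-y|^2 .$$

*Proof.* We may assume that $\varepsilon=1$, $y=0$ and $\nabla U(0)=0$. Normalize the pair terms so that they vanish on both axes, and put $U_{ji}(y,x)=U_{ij}(x,y)$. For $i\neq j$ and $y\neq0$ define
$$J_{ij}(y)=\frac{\partial_1U_{ij}(0,y)}{y}=\int_0^1\partial_1\partial_2U_{ij}(0,ry)\,dr ,$$
and set $J_{ii}=0$. Then $|J_{ij}|\le1$, and $|\partial_iU(x)-\sum_jJ_{ij}(x_j)x_j|\le|x_i|$. For fixed $i$, the marginals $\rho_{ij}$ glue along $x_i$ to a true probability measure, so this pointwise bound may be used under $\tilde{\mathbb E}$. It therefore suffices to bound
$$\tilde{\mathbb E}\sum_{i,j}f_i(x_i)J_{ij}(x_j)x_j. \tag{3}$$

*Step 1: frozen couplings.* Let $S$ be a uniformly random subset of $[d]$, and let $x^S$ equal $0$ on $S$ and $ry$ off $S$. The matrix $[\partial_1\partial_2U_{ij}(0,ry_j)]_{i\ne j}$ equals $4\,\mathbb E_S[1_S\nabla^2U(x^S)1_{S^c}]$. Hence
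$$\big\|[J_{ij}(y_j)]_{i,j}\big\|\le4\qquad\text{for all }y_1,\dots,y_d\neq0. \tag{4}$$

*Step 2: variation over one scale.* Put $\lambda_{ij}(x)=\sup_y|\partial_1^2U_{ij}(x,y)|$. In the bound $|\partial_i^2U|\le1$ the neighbors of $i$ vary independently, and $\partial_1^2U_{ij}(x,0)=0$. So $\sum_j\lambda_{ij}(x)\le2$. The numbers
$$\Lambda_{ij}(s)=2^{-s}\int_{-2^s}^{2^s}\lambda_{ij},\qquad s\in\mathbb Z,$$
therefore satisfy $\sum_j\Lambda_{ij}(s)\le4$.

Let $s,t\in\mathbb Z$ and $|y|,|y'|\in[2^{t-1},2^t]$. The mean value theorem, applied in the first variable and then in the second, gives
$$\Big|\partial_1U_{ij}(0,y)-\frac{U_{ij}(2^s,y)}{2^s}\Big|\le2^s\Lambda_{ij}(s),\qquad
\Big|\frac{U_{ij}(2^s,y)}{y}-\frac{U_{ij}(2^s,y')}{y'}\Big|\le2^t\Lambda_{ji}(t).$$
Consequently
$$|J_{ij}(y)-J_{ij}(y')|\le4\cdot2^{s-t}\Lambda_{ij}(s)+2^{t-s}\Lambda_{ji}(t). \tag{5}$$

*Step 3: variation over $N$ scales.* A family of Borel sets $A=(A_i)$ has *width $N$* if $A_i\subset\{2^{c_i}\le|x|\le2^{c_i+N}\}$ for some integers $c_i$. Put $m_i=\tilde{\mathbb E}\,x_i^21_{A_i}(x_i)$, and take $A_i$ empty if $m_i=0$. Let $B(A)$ be (3) with the factor $1_{A_i}(x_i)1_{A_j}(x_j)$ inserted. Let $\Gamma(N)$ be the least constant such that $|B(A)|\le\Gamma(N)\sum_im_i$ for all families of width $N$.

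Fix such a family, and define $\alpha_{ij}>0$ by
$$\alpha_{ij}^2=\frac1d+\sum_s\frac{\Lambda_{ij}(s)}{(1+|s-c_i|)^2},\qquad\text{so that}\qquad\sum_j\alpha_{ij}^2\le C.$$
For $x\in A_i$ and $y\in A_j$, write $p=\alpha_{ij}|x|$, $q=\alpha_{ji}|y|$ and $\ell=|\log(p/q)|$. Apply (5) for $t=c_j+1,\dots,c_j+N$, choosing $2^{s-t}$ within a factor $2$ of $\alpha_{ji}/\alpha_{ij}$. Then $|s-c_i|\le1+2N+\ell$. Summing over $t$, the remainder
$$R_{ij}(x,y)=f_i(x)\big(J_{ij}(y)-J_{ij}(2^{c_j})\big)y$$
satisfies
$$|R_{ij}|\le CN^3(1+\ell)^2pq\le CN^3\big(p^{3/2}q^{1/2}+p^{1/2}q^{3/2}\big).$$
Now set $u=|x|/\sqrt{m_i}$, $v=|y|/\sqrt{m_j}$ and $\delta=|\log(u/v)|$. Each of the last two monomials is at most
$$(\alpha_{ij}^2m_i+\alpha_{ji}^2m_j)\,2^{-\delta/2}(u^2+v^2).$$
Since $\tilde{\mathbb E}\,1_{A_i}u^2\le1$, and likewise for $v$, we obtain
$$\sum_{i\ne j}\tilde{\mathbb E}\big[1_{A_i}1_{A_j}2^{\delta/2}|R_{ij}|\big]\le CN^3\sum_im_i. \tag{6}$$
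In particular, (2), (4) and (6) give $\Gamma(N)\le CN^3$.

*Step 4: recursion.* Let $B[\phi]$ denote $B(A)$ with a further weight $\phi(\delta)$. Let $B^0[\phi]$ be the same expression with $J_{ij}(x_j)$ replaced by $J_{ij}(2^{c_j})$.

For an integer $H$, partition the line into intervals of length $H$ with a uniformly random shift. Split each $A_i$ according to the interval containing $\log(|x|/\sqrt{m_i})$. Two points at distance $\delta$ share an interval with probability $\phi_H(\delta)=(1-\delta/H)_+$. Each interval defines a family of width $H+1$, and the masses of these families add up to $\sum_im_i$. Thus, using (2) and (4) for $B^0$,
$$|B[\phi_H]|\le\Gamma(H+1)\sum_im_i,\qquad|B^0[\phi_H]|,\ |B^0[1]|\le4\sum_im_i .$$

For $N\ge2$, take $h=\lceil6\log N\rceil$, $H=h^2$ and
$$\psi=\frac{H\phi_H-h\phi_h}{H-h}.$$
This function takes values in $[0,1]$ and equals $1$ on $[0,h]$. Decompose
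$$B[1]=B[\psi]+B^0[1-\psi]+(B-B^0)[1-\psi].$$
By (6), the last term is at most $CN^32^{-h/2}\sum_im_i\le C\sum_im_i$ in absolute value. Therefore
$$\Gamma(N)\le\frac{h+1}{h-1}\,\Gamma(h^2+1)+C.$$
Iterating $N\mapsto h^2+1$ reaches an absolute constant in $O(\log^*N)$ steps. Until then $h$ at least halves at each step, so the product of the prefactors is bounded. Hence $\Gamma(N)\le C\log^*N$ for $N\ge2$.

*Step 5: reduction to finitely many scales.* In (3), put $\delta=|\log|x_i/x_j||$, $h=\lceil\log\Delta\rceil$ and $\psi=2\phi_{2h}-\phi_h$. Randomly partition the values of $\log|x_i|$ as in Step 4. This bounds the part of (3) with weight $\psi(\delta)$ by $3\Gamma(2h+1)\tilde{\mathbb E}|x|^2$.

On the support of $1-\psi$ we have $|x_ix_j|\le(x_i^2+x_j^2)/\Delta$. Each index has at most $\Delta$ neighbors, so the remaining part is at most $2\tilde{\mathbb E}|x|^2$. ∎

### 3.4. Proof of Theorem 1

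Translate so that $\nabla V(0)=0$, and write $V=|x|^2/2+U$. Choose $c_0$ so that the factor $C\varepsilon\log^*\Delta$ in Proposition 3 is at most $1/2$. By cutoff and mollification, (1) holds for every $t(x_i)$ of class $C^2$ with bounded second derivative. Taking $t=x_i^2/2$ and summing over $i$ gives
$$d\sigma^2=\tilde{\mathbb E}|x|^2+\tilde{\mathbb E}\,x\cdot\nabla U\ge\tfrac12\tilde{\mathbb E}|x|^2. \tag{7}$$

**(a)** Let $\gamma=\mathcal N(0,\sigma^2)$, and let $h_i$ be 1-Lipschitz. Stein's equation $\sigma^2g_i'-xg_i=h_i-\int h_i\,d\gamma$ has a $C^1$ solution with $|g_i|\le2$ and $g_i'$ bounded [CGS, Lemma 2.4]. By (1),
$$\sum_i\int h_i\,d(\rho_i-\gamma)=\tilde{\mathbb E}\sum_ig_i(x_i)\,\partial_iU(x).$$
Apply Proposition 3 to $\frac\sigma2g_i1_{x\ge0}$ with $y=-\sigma\mathbf 1$, and to $\frac\sigma2g_i1_{x<0}$ with $y=\sigma\mathbf 1$. By (7) and $|\nabla U(y)|\le\varepsilon\sigma\sqrt d$, the right side is at most $C\sigma d\,\varepsilon\log^*\Delta$. This bounds $\sum_i\mathcal W_1(\rho_i,\gamma)$. The same bound holds for $\rho^\star$, and (a) follows.

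**(b)** Let $r$ be the largest integer with $(\Delta+1)^r\le K$. Then the graph balls $B_r(i)$ have at most $K$ vertices. By (a), we may assume $r\ge1$. Put $M=2\sqrt{\Delta+1}$ and $T=r/(16M)$.

Let $Y$ be the stationary Langevin process driven by $W$. Define Picard iterates from an initial point $x$ by
$$X^0\equiv0,\qquad X^{k+1}_t=x-\int_0^t\nabla V(X^k_s)\,ds+\sqrt2\,\sigma W_t .$$
The coordinate $X^k_{t,i}$ depends on $x$ and $W$ only through $B_{k-1}(i)$. Write $\|F\|^2=\sum_i\mathbb E\tilde{\mathbb E}F_i^2$, where $\tilde{\mathbb E}$ acts on $x$. Since
$$|\partial_iV(x)-\partial_iV(x')|^2\le4\sum_{j\in B_1(i)}|x_j-x_j'|^2, \tag{8}$$
the map $\nabla V$ is $M$-Lipschitz in this norm. Induction and (7) give
$$\|X^r_t-X^{r-1}_t\|\le C\sigma\sqrt{d(1+t)}\,\frac{(Mt)^{r-1}}{(r-1)!}.$$

For fixed $W$ and $Y$, the image of $\tilde{\mathbb E}$ under $x\mapsto X^r_t$ is a level-1 pseudo-distribution. Proposition 3 with $y=Y_t$ shows that $D_t=X^r_t-Y_t$ satisfies
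$$\tfrac12\tfrac{d}{dt}\|D_t\|^2\le-\tfrac12\|D_t\|^2+M\|D_t\|\,\|X_t^r-X_t^{r-1}\| .$$
Hence $\|D_T\|\le C\sigma\sqrt d\,(e^{-T/2}+2^{-r})$.

It remains to compare the law of $X^r_{T,i}$ with $\rho_i$. Let $\mathcal I=B_r(i)$. For $j\in\mathcal I$, let $b_j$ be the conditional expectation of $\partial_jV$ given $x_{\mathcal I}$, computed term by term. Then $b\in L^2(\rho_{\mathcal I})$, and $b_j=\partial_jV$ for $j\in B_{r-1}(i)$. By (1), $\rho_{\mathcal I}$ is a stationary weak solution of the FPE with drift $-b$.

The superposition principle [Tre, Theorem 2.5] states that a narrowly continuous probability solution of an FPE with integrable coefficients gives the time marginals of a solution of the martingale problem. So there is a process with $dZ=-b(Z)\,dt+\sqrt2\sigma\,dW$ and $Z_t\sim\rho_{\mathcal I}$ for all $t\le T$, where $W$ is independent of $Z_0$. Run the Picard iteration with this $W$ and with $x=Z_0$.

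Let $\mathsf A$ be the adjacency matrix plus the identity, and let $\mu_j=\tilde{\mathbb E}x_j^2$. By (8), Minkowski's inequality and induction on $k$,
$$\big(\mathbb E|Z_{t,j}-X^k_{t,j}|^2\big)^{1/2}\le\frac{(2t)^k}{k!}\,(\mathsf A^k\mu)_j^{1/2},\qquad j\in B_{r-k}(i).$$
Take $k=r$ and $j=i$. The root mean square over $i$ of the right side at $t=T$ is at most $C\sigma(MT)^r/r!\le C\sigma2^{-r}$. Since $Y_{T,i}\sim\rho_i^\star$, we conclude that $\operatorname{err}(\rho)\le C\sigma e^{-cr/\sqrt\Delta}$, which gives (b). ∎

## 4. Example

We now prove Theorem 2. We build two potentials that the relaxation cannot distinguish. One is nearly quadratic, and the other has a deep well far from the origin.

In this section $|\cdot|$ is the Euclidean norm. For functions on a finite set, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the uniform probability measure.

### 4.1. A building block

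Fix integers $N\ge2$ and $w\ge1$. Put $p=N(2w+1)$, $q=2^p$, $D=q^9$ and $Q=\mathbb F_2^p$. Let $\mathcal C\subset\{\pm1\}^Q$ be the group of functions $j\mapsto\pm(-1)^{\xi\cdot j}$. The coordinates of a uniform element of $\mathcal C$ are 3-wise independent. For $k\in[N]$, define
$$g_k(j)=(-1)^{j_1j_2+\dots+j_{2r-1}j_{2r}+j_{p+1-k}},\qquad r=(N-k)w .$$

Consider a system with variables $Z=Q\times[m]$ and constraints $c=(a,u)\in[D]\times[m]$. The constraint $c$ reads the variables $c(j)=(j,\pi_{a,j}(u))$, $j\in Q$, where the $\pi_{a,j}$ are permutations of $[m]$. It also carries a sign vector $b_c\in\{\pm1\}^Q$. An assignment $z\in\{\pm1\}^Z$ *satisfies* $c$ if $z_c:=(z_{c(j)})_j$ lies in $b_c\mathcal C$.

Let $\Omega=\{(c,\kappa):\kappa\in b_c\mathcal C\}$, and define $T_k:L^2(Z)\to L^2(\Omega)$ by
$$T_ky(c,\kappa)=q^{-1/2}\sum_jg_k(j)\,\kappa_j\,y(c(j)).$$
Each variable is read by $D$ constraints. So $T_k$ is an isometry, and its norms on $L^1$ and $L^\infty$ are at most $\sqrt q$.

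A superscript $0$ denotes the objects obtained by replacing every $b_c$ by $\mathbf 1$. The sum $\sum_jg_k(j)(-1)^{\xi\cdot j}$ has modulus $2^{p-r}$ if the last $p-2r$ coordinates of $\xi$ agree with those of $e_{p+1-k}$, and it vanishes otherwise. Hence
$$|T^0_k\mathbf 1|\in\{0,\,2^{N/2+kw}\},\quad\text{and these }N\text{ functions have disjoint supports.} \tag{9}$$

**Lemma 4.** *There is $\eta=\eta(q)>0$ such that, for all large $m$, the permutations and signs can be chosen with the following properties.*

*(i) $\big\|\max_k|T_ky|\big\|^2\le C\sqrt N\,\|y\|^2$ for all $y$.*

*(ii) There is a normalized linear functional $\tilde{\mathbb E}_z$ on polynomials of degree at most $2\eta m$ in $z\in\{\pm1\}^Z$ that is nonnegative on squares. On each set of at most $\eta m$ variables, it is a probability distribution supported on assignments that satisfy all constraints inside the set.*

*Proof.* Choose all permutations and signs independently and uniformly.

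(i) Let
$$\Phi(y)=\sum_c\mathbb E_{\kappa\in b_c\mathcal C}\max_k\Big|\sum_jg_k(j)\kappa_jy(c(j))\Big|^2 .$$
Then $\Phi^{1/2}$ is a seminorm, and $\Phi(y)\le ND|y|^2$. We must show that $\Phi(y)\le C\sqrt ND\,m/q$ when $|y|^2=m/q$. Write $y=y'+y''+y'''$, where:

- $y'$ consists of the entries of modulus greater than $1$;
- $y''$ consists of the other entries, rounded toward zero to $q^{-2}\mathbb Z$;
- $y'''$ is the rounding error.

First, $\Phi(y''')\le NDm/q^3\le Dm/q$.

Next, fix $y''$ and the permutations. The $Dm$ terms of $\Phi(y'')$ are independent and lie in $[0,q^2]$. The fourth-moment bound for Rademacher sums gives $\mathbb E\Phi(y'')\le\sqrt{3N}D|y''|^2$. By Hoeffding's inequality, an upward deviation of $Dm/q$ has probability at most $e^{-2q^3m}$. There are at most $(2q^2+1)^{qm}$ choices of $y''$. So, with probability tending to one, all of them obey the required bound.

Finally,
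$$\Phi(y')\le\sum_c\Big(\sum_j|y'(c(j))|\Big)^2 .$$
The diagonal terms give $D|y'|^2$. For $j\ne j'$, the cross term is the bilinear form of a sum of $D$ independent uniform permutation matrices. The norm of such a sum on $\mathbf 1^\perp$ converges in probability to $2\sqrt{D-1}$; this follows from [BC, Theorem 3] and the Akemann–Ostrand formula. Since $y'$ has at most $m/q$ nonzero entries, the constant direction contributes a factor of at most $D/q$. Thus, with probability tending to one, the cross terms total at most $q(3\sqrt D+D/q)|y'|^2\le2D|y'|^2$.

(ii) This is the argument of [Gri, Sch, Tul]. Reveal the variables read by $s\le m/2$ given constraints one at a time. Each repeats an earlier one with conditional probability at most $2s/m$. So the probability that some $s$ constraints have at least $3s/2$ repeats is at most
$$(eDm/s)^s\,2^{qs}\,(2s/m)^{3s/2}.$$
For a suitable $\eta'(q)>0$, this is at most $4^{-s}$ whenever $s\le\eta'm$. With probability at least $2/3$, none of these events occurs. Fix an outcome for which this and (i) both hold.

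A *check* is a subset of $Q$ on which every $\kappa\in\mathcal C$ has product $1$. Nonempty checks have at least four elements. For a family $\gamma=(\gamma_c)$ of checks, let $|\gamma|$ be the number of nonempty ones. Let $\partial\gamma$ be the set of variables occurring an odd number of times among the $c(j)$, $j\in\gamma_c$, and put $b^\gamma=\prod_c\prod_{j\in\gamma_c}b_c(j)$.

With $s_0=\lfloor\eta'm/2\rfloor$, the bound on repeats gives
$$|\partial\gamma|\ge4|\gamma|-3|\gamma|=|\gamma|\qquad\text{whenever }|\gamma|\le2s_0 .$$
For $|S|\le s_0$, set $\tilde{\mathbb E}_zz^S=b^\gamma$ if $S=\partial\gamma$ with $|\gamma|\le s_0$, and set it to $0$ if there is no such $\gamma$. The displayed inequality shows that $\gamma$ is unique. It also shows that nonzero values multiply under symmetric differences of size at most $s_0$.

The moment matrix indexed by sets of size at most $s_0/2$ is therefore block diagonal, with positive semidefinite blocks of rank one. Moreover, $\tilde{\mathbb E}_z\prod_{j\in\gamma_c}b_c(j)z_{c(j)}=1$ for every check $\gamma_c$, which gives the support property. Take $\eta=\eta'/5$. ∎

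### 4.2. The potential

Fix $n\ge2$ and put $N=n^{18}$. Starting from $w_1=1$, define
$$q_l=2^{N(2w_l+1)},\qquad R_l=N^{2n}q_1\cdots q_l,\qquad w_{l+1}=6R_l .$$
For $l=1,\dots,n$, take the objects $Z_l,\Omega_l,T_{l,k}$ of Lemma 4 with parameters $(N,w_l)$ and a common large $m$.

A *leaf* is a word $\tau=(\tau_n,\dots,\tau_1)\in[N]^n$. A *node* $I$ of height $l\in[n]$ is the set of leaves with prescribed $\tau_n,\dots,\tau_{l+1}$. Its *children* are the $N$ subsets obtained by also prescribing $\tau_l$. There are at most $N^n$ nodes.

The coordinates of $\mathbb R^d$ are indexed by
$$i=(\omega,\zeta),\qquad\omega\in\Omega_n\times\dots\times\Omega_1,\qquad\zeta\in\{\pm1\}^{[N]^n}.$$
Thus $d$ equals $m^n$ times a constant depending on $n$. Join two coordinates if, for every $l$, their constraints in $\Omega_l$ share a variable. This graph has maximum degree
$$\Delta_n\le2^{N^n}\prod_l2q_l^{11}\le2^{R_n}.$$
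Since $R_1=N^{2n}8^N$ and $R_{l+1}\le2^{2^{R_l}}$, we have
$$\log^*\Delta_n\le Cn. \tag{10}$$

For a node $I$ of height $l$, define an isometry from $L^2(\Omega_n\times\dots\times\Omega_{l+1}\times Z_l\times\dots\times Z_1)$ by
$$A_Iy=N^{-l/2}\sum_{\tau\in I}\zeta_\tau\,(\mathrm{id}\otimes T_{l,\tau_l}\otimes\dots\otimes T_{1,\tau_1})y .$$
Let $P_I=A_IA_I^*$ be the projection onto its range. The off-diagonal entries of $P_I$ are supported on edges. The $L^1$ and $L^\infty$ bounds on $T_{l,k}$ give
$$\sum_{i'}|P_I(i,i')|\le N^lq_1\cdots q_l\le R_l/N^n. \tag{11}$$

Assign to each leaf the scale $t_\tau=\sum_l(N/2+\tau_lw_l)$. Let $t_I^-$ and $t_I^+$ be the smallest and largest scales in $I$, so that $t_I^+-t_I^-\le R_l$. For $\vartheta\in[1,2]$, define the *window*
$$\mathcal J_I=(t_I^--\vartheta R_l,\ t_I^++\vartheta R_l].$$
Because $w_{l+1}=6R_l$, disjoint nodes have disjoint windows. Nested nodes have nested windows.

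Give $\vartheta$ a fixed smooth density supported in $[1,2]$, and put $\chi_I(t)=\mathbb P(t\in\mathcal J_I)$. This function is smooth and compactly supported. It equals $1$ on $[t_I^-,t_I^++1]$, and $|\chi_I'|+|\chi_I''|\le C/R_l$. Finally, define the smooth pairwise function
$$\Psi(x)=\sum_I\sum_{i,i'}P_I(i,i')\,x_ix_{i'}\,\chi_I\Big(\log\sqrt{x_i^2+x_{i'}^2}\Big).$$
Define $\Psi^0$ in the same way from the systems with all signs equal to $1$.

The function $\Psi^0$ is large at one point. Let
$$X_\tau=\zeta_\tau\prod_l(T^0_{l,\tau_l}\mathbf 1)(\omega_l),\qquad X=\sum_\tau X_\tau .$$
By (9), the $X_\tau$ have disjoint supports, and $X_\tau$ has modulus $2^{t_\tau}$ on its support. Also $|X_\tau|^2=d$. The vector $\sum_{\tau\in I}X_\tau$ lies in the range of $P_I^0$, while $P^0_IX_\tau=0$ for $\tau\notin I$. The cutoff $\chi_I$ equals $1$ on the supports of every pair $\tau,\tau'\in I$. Hence
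$$\Psi^0(X)=\sum_I\Big|\sum_{\tau\in I}X_\tau\Big|^2=n|X|^2,\qquad|X|^2\ge d. \tag{12}$$

### 4.3. The Hessian bound

In contrast with (12), we show that the Hessian of $\Psi$ is bounded independently of $n$.

For $f=\sum_\tau\zeta_\tau f_\tau(\omega)$ and a set $S$ of leaves, let $f^S$ be the part of the sum with $\tau\in S$. Let $[f]=(\mathbb E_\zeta f^2)^{1/2}$, which is a function of $\omega$. Every $f\in\operatorname{ran}P_I$ satisfies
$$P_{I'}f=f^{I'}\ \text{ for nodes }I'\subset I,\qquad\mathbb E_\omega\max_{I'\text{ child of }I}[f^{I'}]^2\le Cn^{-9}\|f\|^2. \tag{13}$$
The first statement follows from the definition of $A_I$. For the second, move the maximum inside the sum over $\tau_{l-1},\dots,\tau_1$, and apply Lemma 4(i) in the $l$-th factor. This gives the constant $CN^{-1/2}=Cn^{-9}$.

Fix $\vartheta$, and write $t\prec\mathcal J_I$ if $t$ lies to the left of $\mathcal J_I$.

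**Lemma 5.** *Let $f_I\in\operatorname{ran}P_I$ and $H^2=\sum_I\|f_I\|^2$. Then*
$$\Big\|\sup_t\Big|\sum_{I:\,t\in\mathcal J_I}f_I\Big|\Big\|\le CH,\qquad\Big\|\sup_t\Big|\sum_{I:\,t\prec\mathcal J_I}f_I\Big|\Big\|\le CH+C\Big\|\sum_If_I\Big\| .$$

*Proof.* Fix $\omega$, and put
$$h^2=\sum_I[f_I]^2,\qquad e^2=\sum_I\max_{I'\text{ child of }I}[f_I^{I'}]^2 .$$
By (13), $\mathbb E_\omega e^2\le Cn^{-9}H^2$. Call $I$ *heavy* if $[f_I]>h/n^2$, and *light* otherwise. There are at most $n^4$ heavy nodes.

From each heavy $f_I$, remove the children that contain a heavy node. The $L^2(\zeta)$ norms of the removed parts sum to at most $n^4e$. The remaining parts involve disjoint sets of signs, so they are independent and centered.

As $t$ varies, the sets $\{I:t\prec\mathcal J_I\}$ are nested. So are the sets $\{I:t\prec\mathcal J_I\text{ or }t\in\mathcal J_I\}$. By Doob's inequality, the heavy nodes contribute at most $4h+n^4e$ to the $L^2(\zeta)$ norm of either supremum. Their total sum has norm at most $h+n^4e$.

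For light $I$, let $f_I^*=\sup_t|f_I^{\{\tau:\,t_\tau\ge t\}}|$. The inequalities of Doob and Khintchine give $\mathbb E_\zeta(f_I^*)^4\le C[f_I]^4$. Hence
$$\Big[\max_{I\text{ light}}f_I^*\Big]\le C\Big(\sum_{I\text{ light}}[f_I]^4\Big)^{1/4}\le Ch/n .$$
Each $t$ lies in at most $n$ windows. So the light nodes contribute at most $Ch$ to the first supremum.

For the second supremum, let $g$ be the sum of the light $f_I$. Then
$$\sum_{I\text{ light},\ t\prec\mathcal J_I}f_I=g^{\{\tau:\,t_\tau\ge t\}}-\sum_{I\text{ light},\ t\in\mathcal J_I}f_I^{\{\tau:\,t_\tau\ge t\}} .$$
By Doob's inequality and the preceding bound, the supremum of this over $t$ has norm at most $2[g]+Ch$. Moreover, $[g]\le[\sum_If_I]+h+n^4e$. Squaring and averaging over $\omega$ proves both claims. ∎

**Lemma 6.** *There is an absolute constant $C_1\ge1$ with $\|\nabla^2\Psi(x)\|\le C_1$ for all $x$.*

*Proof.* Let $I$ have height $l$. The Hessian of $xy\,\chi_I(\log\sqrt{x^2+y^2})$ equals
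$$\chi_I\big(\log\max(|x|,|y|)\big)\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(1/R_l).$$
By (11), the error terms from all nodes together contribute $O(1)$ to $\|\nabla^2\Psi\|$. Put $s_i=\log|x_i|\in[-\infty,\infty)$. The main part is twice the average over $\vartheta$ of the symmetric matrix
$$M_{ii'}=\sum_IP_I(i,i')\,1\{\max(s_i,s_{i'})\in\mathcal J_I\}.$$

Let $\|v\|=1$. Set $v_I=v\,1\{s\in\mathcal J_I\}$, $f_I=P_Iv_I$ and $H^2=\sum_I\|f_I\|^2$. Then
$$\langle v,Mv\rangle=H^2+2\Big\langle v,\sum_{I:\,s\prec\mathcal J_I}f_I\Big\rangle,\qquad H^2=\Big\langle v,\sum_{I:\,s\in\mathcal J_I}f_I\Big\rangle .$$
The first bound of Lemma 5 gives $H^2\le CH$, so $H\le C$. By the second bound, it remains to show that $\|\sum_If_I\|\le C$.

Disjoint nodes give orthogonal terms. For $I'\subsetneq I$, (13) gives $\langle f_I,f_{I'}\rangle=\langle f_I^{I'},v_{I'}\rangle$. At each coordinate, at most $n^2/2$ such pairs have $v_{I'}\neq0$. Hence
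$$\Big\|\sum_If_I\Big\|^2\le H^2+n^2\Big\|\max_{I'\subsetneq I}|f_I^{I'}|\Big\| .$$
With $h$ and $e$ as in the previous proof,
$$\mathbb E_\zeta\max_{I'\subsetneq I}|f_I^{I'}|^2\le\Big(3\sum_{I'\subsetneq I}[f_I^{I'}]^4\Big)^{1/2}\le\sqrt{3n}\,eh .$$
The average of the right side over $\omega$ is at most $Cn^{-4}H^2$. Therefore $\|\sum_If_I\|^2\le H^2+CH\le C$. ∎

### 4.4. The spurious solution

Take $n=\lceil C_1/\varepsilon\rceil$. For $\lambda>0$, set
$$V(x)=\frac{|x|^2}2-\frac{\lambda^2}n\Psi(x/\lambda),\qquad V^0(y)=\frac{|y|^2}2-\frac{\lambda^2}n\Psi^0(y/\lambda).$$
By Lemma 6 and (10), $V$ satisfies Assumption 1 if $C_0$ is large enough. Since $\Psi$ vanishes near the origin, $V=|x|^2/2$ on $[-A,A]^d$ for large $\lambda$. Since $\Psi^0$ is bounded, the probability measure $\rho^0\propto e^{-\beta V^0}$ is well defined.

**Feasibility.** Let $z=(z_l)$ consist of an assignment for each of the $n$ systems. If $z$ satisfies the $n$ constraints appearing in the coordinate $i$, define a coordinate $\iota_z(i)$ of the reference system by replacing each $\omega_l=(c,\kappa)$ with $(c,\kappa\,(z_l)_c)$ and keeping $\zeta$. On the set of coordinates with a given $n$-tuple of satisfied constraints, this map is a bijection onto the corresponding reference set.

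The entry of $T_kT_{k'}^*$ at $(c,\kappa),(c',\kappa')$ is a fixed multiple of
$$\sum_{j:\,c(j)=c'(j)}g_k(j)\,g_{k'}(j)\,\kappa_j\kappa'_j .$$
This sum is unchanged by the replacement, because $z_{c(j)}^2=1$. Hence, wherever both sides are defined,
$$P_I(i,i')=P^0_I(\iota_zi,\iota_zi'). \tag{14}$$

Put $x_i(z,y)=y_{\iota_z(i)}$, or $0$ if $\iota_z(i)$ is undefined. Let $\tilde{\mathbb E}_z$ now be the tensor product of the functionals from Lemma 4(ii), and let $\eta$ be the smallest of their constants. Define
$$\tilde{\mathbb E}f=\mathbb E_{y\sim\rho^0}\,\tilde{\mathbb E}_z\,f(x(z,y)),\qquad K=\Big\lfloor\frac{\eta m}{2(\Delta_n+1)q_n}\Big\rfloor .$$
Each $x_i$ depends on at most $q_n$ variables of each system. A tensor product of positive semidefinite moment matrices is positive semidefinite. So this is a level-$K$ pseudo-distribution. For large $m$ we have $K\ge a\,d^{1/n}\ge a\,d^{c\varepsilon}$, with $a$ depending only on $n$.

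Let $|\mathcal I|\le K$ and $t\in C_c^\infty(\mathbb R^{\mathcal I})$. On the variables read by $\mathcal I$ and its neighbors, $\tilde{\mathbb E}_z$ is a true distribution over satisfying assignments. For each such $z$, the map $\iota_z$ sends the neighborhood of each $i\in\mathcal I$ bijectively onto that of $\iota_z(i)$. By (14), $\partial_iV(x(z,y))=\partial_{\iota_zi}V^0(y)$.

Thus $(L^*t)(x(z,y))$ is the adjoint operator of $V^0$ applied to the function $y\mapsto t(x(z,y))$. Its mean under $\rho^0$ vanishes, which proves (1). The same bijections, applied to one tuple of constraints at a time, give
$$\sum_i\tilde{\mathbb E}|x_i|=\mathbb E_{\rho^0}|y|_1, \tag{15}$$
where $|y|_1=\sum_i|y_i|$.

**Error.** Let $F(y)=\lambda^2n^{-1}\Psi^0(y/\lambda)$. Then $F(0)=0$. By (11), which also holds for $P_I^0$, we have $|\partial_iF|\le\lambda B$ for a constant $B$ depending only on $n$.

Write $\rho^0=e^{\beta F}\gamma/\mathcal Z$, where now $\gamma=\mathcal N(0,\sigma^2I)$. The relative entropy of $\rho^0$ with respect to $\gamma$ is nonnegative. So is that of $\mathcal N(\lambda X,\sigma^2I)$ with respect to $\rho^0$. Together with (12), these two facts give
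$$\lambda B\,\mathbb E_{\rho^0}|y|_1\ \ge\ \mathbb E_{\rho^0}F\ \ge\ \sigma^2\ln\mathcal Z\ \ge\ \mathbb E_\gamma F(\lambda X+\cdot)-\tfrac12\lambda^2|X|^2\ \ge\ \tfrac12\lambda^2d-\lambda B\sigma d .$$
On the other hand, $x\cdot\nabla V\ge|x|^2/2$, so $\mathbb E_{\rho^\star}|x|^2\le2d\sigma^2$. By (15),
$$\operatorname{err}(\rho)\ \ge\ \frac1d\sum_i\big(\tilde{\mathbb E}|x_i|-\mathbb E_{\rho^\star}|x_i|\big)\ \ge\ \frac{\lambda}{2B}-3\sigma .$$
Taking $\lambda$ large proves Theorem 2. ∎

**Remarks.**

1. The proof of Theorem 1 uses $\log^*\Delta$ only through Proposition 3. So Theorem 2 shows that the constant in that proposition has the optimal order.
2. The verification of (1) applies equally to polynomial and trigonometric test functions. The same point therefore satisfies the stationarity and positivity constraints of the cluster moment relaxation in [CKL].
3. The Langevin dynamics for $V$ has spectral gap at least $1/2$. Moreover, for $\varepsilon<1/3$ and fixed $d$, the ratio $\prod_i\rho_i^\star/\rho^\star$ tends to $1$ in $H^1(\rho^\star)$ as $\lambda\to\infty$. This follows by dominated convergence, since $\big|V-|x|^2/2\big|\le\varepsilon|x|^2/2$ and $|\nabla V|\le2|x|$. So the example satisfies the analogues on $\mathbb R^d$ of the first two assumptions of [CKL], with an arbitrarily small meanfield error.

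## 5. Conclusion

For pairwise potentials with Hessian within $\varepsilon$ of the identity, the marginal hierarchy converges uniformly in the dimension when $\varepsilon\log^*\Delta$ is small, and it can fail when this product is large. The two conditions match up to an absolute constant. Since $\log^*$ grows so slowly, the positive result gives a nearly degree-free guarantee for the first level. The example shows that no fully degree-free guarantee exists.

We have not optimized the rate in Theorem 1(b) or the exponent of $d$ in Theorem 2. Our positive results concern the undiscretized program and the error averaged over coordinates.
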